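# Orbit-Wise Personalization in Decentralized Learning Is Robust up to a Sharp Factor $\min\{q,\sqrt{\log N}\}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Wang, Leng and He (2026) showed that agents in one symmetry orbit of a decentralized learning system keep nearly equal stationary laws when the system is slightly perturbed. Their theorem treats quadratic losses, and both its constant and its range of validity depend on the network. We determine the optimal dependence and extend the theorem to smooth strongly convex losses. Suppose the reference has $N$ agents, $q$ orbits and largest weighted degree $\bar c$, and every communication weight has relative error at most $\varepsilon$. For every symmetric positive semidefinite coupling operator, stationary marginals within an orbit differ by
$$O\Big(\varepsilon\min\{q,\sqrt{\log N},\sqrt{1+\bar c}\}\Big)$$
in 2-Wasserstein distance, with a constant independent of the network. One explicit quadratic family shows that this is optimal jointly in all four parameters. Errors in the losses and the noise incur no network factor. We also obtain the sharp uniform-in-time bound, a separation margin and a network-independent risk bound.

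## 1 Introduction

Agents that combine local gradient steps with neighbor averaging need not converge to one model. Xu et al. (2026) identified a regime in which they form groups. If a permutation group preserves both the communication weights and the local tasks, then agents in the same orbit have the same stationary law.

Their main result, Theorem 1, shows that this structure is stable. It assumes quadratic losses, a Hurwitz reference drift, and a defect $\varepsilon_{\rm F}\le\varepsilon_0$ that measures the weight error in Frobenius norm. It concludes that marginals within an orbit differ by at most $C_{\rm stat}\varepsilon_{\rm F}$.

Both $\varepsilon_0$ and $C_{\rm stat}$ depend on the network. The proof multiplies a coefficient bound of order $\sqrt N$ by the norm of the stacked mean, which gives a constant of order $N$. Moreover, if every weight of the reference matrix $\bar C$ is off by a fraction $\varepsilon$, the defect is already $\varepsilon\|\bar C\|_{\rm F}$. For large or strongly coupled networks this leaves a question open:

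> *How accurately must a network realize a symmetric design for every agent to remain close to its orbit?*

We give the answer up to a constant factor:

> *A relative accuracy of order $1/\min\{q,\sqrt{\log N},\sqrt{1+\bar c}\}$ always suffices, and it is necessary in the worst case.*

The table compares the two results. Here $d$ is the largest number of neighbors, and the middle column records what the earlier proof gives for a fixed stability margin. All three rates in the last column are optimal.

| | Xu et al. (2026) | This paper |
|---|---|---|
| Losses | quadratic | smooth, strongly convex |
| Perturbation size | below a network-dependent radius | no smallness condition |
| One agent, relative error $\varepsilon$ | $N\lVert\bar C\rVert_{\rm F}\,\varepsilon$ | $\min\{q,\sqrt{\log N},\sqrt{1+\bar c}\}\,\varepsilon$ |
| Joint law, relative error $\varepsilon$ | $N\lVert\bar C\rVert_{\rm F}\,\varepsilon$ | $\sqrt N\,\varepsilon$ |
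| One agent, Frobenius defect | $N\varepsilon_{\rm F}$ | $\sqrt d\,\varepsilon_{\rm F}$ |

The earlier theorem also allows singular local curvatures and an arbitrary coupling operator $H$. We cover singular curvatures at a polylogarithmic cost. We require $H$ to be symmetric positive semidefinite, which includes ordinary gossip and the sharing of a subset of parameters. Some restriction on $H$ is unavoidable: for a skew-symmetric $H$, the uniform-in-time error of one agent can be amplified by a factor of order $\sqrt N/\log N$.

The proof has three parts. An entropy argument shows that relative weight errors move the graph heat kernel by $O(\varepsilon\sqrt{\log N})$ in total variation at all times. A discrete Kato inequality replaces $\sqrt{\log N}$ by $q$ for stationary, orbit-constant inputs. A node-wise stability estimate, uniform in the graph, transfers both bounds to the nonlinear stochastic dynamics.

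### 1.1 Related works

**Symmetry and stochastic network dynamics.** Orbits and equitable partitions organize cluster synchronization (Pecora et al., 2014; Schaub et al., 2016). Sorrentino and Pecora (2016) study the effect of small parameter mismatches. Our model, the notion of exact compatibility and the four-part form of the main theorem come from Xu et al. (2026), which is the closest work. Versini et al. (2026) expand the stationary bias and variance of decentralized SGD. Lacker et al. (2024) compare marginals of network diffusions with product measures when row sums are bounded and individual weights are small. Our comparison is between two interacting networks with arbitrarily large weights.

**Perturbation of random walks.** Classical relative perturbation bounds lose a factor linear in the number of states (O'Cinneide, 1993), as does the recent bound for hitting laws in Guha (2026, Theorem 23). Chen et al. (1998) prove stability of symmetric diffusion semigroups on Euclidean space. In the other direction, Benjamini (1991), Ding and Peres (2013) and Hermon and Peres (2018) exploit the accumulation of small biases along trees. The scale $(\log N)^{-1/2}$ already appears in the examples of Hermon and Peres (2018, Remarks 1.10–1.11). Our lower bound adapts this mechanism to a Cayley graph with only $O(\sqrt{\log N})$ orbits. We are not aware of an earlier matching upper bound.

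**Techniques.** Controlling a heat kernel through its entropy goes back to Nash (1958). Pairing entropy with a quadratic variation by Cauchy–Schwarz is used by Benjamini et al. (2015). We also use a discrete form of the inequality of Kato (1972), and the double Duhamel iteration of kinetic theory (Vidav, 1970; Guo, 2010).

## 2 Preliminaries

**Norms.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a vector $u$ with $N\ge2$ node blocks, set $|u|_2=|u|$ and $|u|_\infty=\max_i|u_i|$. For random vectors and processes, set
$$\|Y\|_{(2)}=(\mathbb E|Y|^2)^{1/2},\qquad \|Y\|_{(\infty)}=\max_i(\mathbb E|Y_i|^2)^{1/2},\qquad [Y]_p=\sup_{t\ge0}\|Y(t)\|_{(p)} .$$
The 2-Wasserstein distance between the laws of $Y$ and $Y'$ is $\mathcal W_2(Y,Y')$, and
$$d_{\rm par}(Y,Y')=|\mathbb EY-\mathbb EY'|+\|\operatorname{Cov}Y-\operatorname{Cov}Y'\|.$$
Inequalities between vectors are entrywise, and $N\times N$ matrices act on block vectors blockwise.

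**Communication.** A communication matrix $C$ is symmetric and nonnegative, with zero diagonal. Its Laplacian is $L=\operatorname{diag}(C\mathbf 1)-C$, and its heat kernel is $P_t=e^{-tL}$. Both $P_t$ and $(I+L)^{-1}=\int_0^\infty e^{-t}P_t\,dt$ are symmetric stochastic matrices. Bars and tildes carry over from $C$ to $L$ and $P_t$.

**Optimization dynamics.** Agent $i$ has a loss $\ell_i:\mathbb R^m\to\mathbb R$, a drift $F_i=\eta\nabla\ell_i$ and a noise matrix $\sigma_i\in\mathbb R^{m\times m}$, which may be singular. A collection $\theta=(\{(F_i,\sigma_i)\}_i,C)$ defines
$$dw_i=\Big[-F_i(w_i)+\sum_jC_{ij}H(w_j-w_i)\Big]dt+\sigma_i\,dB_i ,$$
with independent Brownian motions $B_i$. In stacked form,
$$dw=-\big[F(w)+(L\otimes H)w\big]dt+\Sigma\,dB. \tag{1}$$
The model of Xu et al. (2026) has $F_i(u)=\eta Q_i(u-w_i^\star)$ with $Q_i\succeq0$.

**Admissibility.** Fix $0<\mu\le\beta$, $M<\infty$ and $H=H^\top\succeq0$. A map $G$ is $\mu$-monotone if $\langle G(u)-G(u'),u-u'\rangle\ge\mu|u-u'|^2$. We always assume that each $F_i$ is $\beta$-Lipschitz, $|F_i(0)|\le M$ and $\sqrt m\,\|\sigma_i\|\le M$. The collection is

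- *admissible* if every $F_i$ is $\mu$-monotone;
- *weakly admissible* if every $F_i$ is $0$-monotone and $F+L\otimes H$ is $\mu$-monotone.

Admissible collections are weakly admissible. For quadratic losses, weak admissibility is the Hurwitz condition with margin $\mu$, because the drift matrix is symmetric.

Throughout, $K$ denotes a constant depending only on $\mu,\beta,M$ and the set of eigenvalues of $H$. **It does not depend on $N$, the graph, the weights or the orbits.**

**Stationary laws.** Under weak admissibility, two solutions of (1) with the same noise contract pathwise at rate $\mu$. By the Banach fixed point theorem there is a unique stationary law with finite second moment. Every square-integrable solution converges to it in $\mathcal W_2$.

## 3 Main results

### 3.1 Relative data-topology compatibility

**Definition 1 (Exact compatibility, after Xu et al., 2026).** Let $\Gamma$ be a group of permutations of the agents, with orbits $\mathcal O_1,\dots,\mathcal O_q$. A reference $\bar\theta=(\{(\bar F_i,\bar\sigma_i)\}_i,\bar C)$ is *exactly compatible* if $(\bar F_i,\bar\sigma_i)$ is constant on each orbit and $\bar C_{\pi(i)\pi(j)}=\bar C_{ij}$ for all $\pi\in\Gamma$.

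**Definition 2 (Approximate compatibility).** Let $\varepsilon\in[0,1]$ and $\delta\in[0,\infty)^N$. A collection $\theta$ is *$(\varepsilon,\delta)$-compatible* with $\bar\theta$ if some communication matrix $\tilde C$ satisfies
$$|\tilde C_{ij}-\bar C_{ij}|\le\varepsilon\bar C_{ij}\quad\text{for all }i,j, \tag{2}$$
and, for every $i$,
$$\sum_j|C_{ij}-\tilde C_{ij}|+\sup_u\frac{|F_i(u)-\bar F_i(u)|}{1+|u|}+\|\sigma_i-\bar\sigma_i\|_{\rm F}\le\delta_i. \tag{3}$$

Thus $\varepsilon$ measures relative weight errors, and $\delta_i$ collects all remaining errors at agent $i$, including new edges.

Let $w,\bar w$ be the two processes, and let $X,\bar X$ have their stationary laws. By uniqueness, the law of $\bar X$ is $\Gamma$-invariant. Put $\bar c=\max_i\sum_j\bar C_{ij}$ and
$$\Lambda_{\rm dyn}=\min\{\sqrt{\log N},\sqrt{1+\bar c}\},\qquad \Lambda_{\rm stat}=\min\{q,\Lambda_{\rm dyn}\},\qquad \rho=\min\{1,\Lambda_{\rm stat}\varepsilon+|\delta|_\infty\}.$$

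### 3.2 Orbit agreement and separation

**Theorem 1 (Sharp orbit-wise personalization).** *Let $\bar\theta$ be exactly compatible, let $\theta$ be $(\varepsilon,\delta)$-compatible with it, and let both be admissible.*

*(i) Uniform-in-time stability. Drive both systems by the same Brownian motion, from the same square-integrable initial vector independent of it. With $R=1+\|w(0)\|_{(\infty)}$,*
$$[w-\bar w]_\infty\le KR(\Lambda_{\rm dyn}\varepsilon+|\delta|_\infty),\qquad [w-\bar w]_2\le KR(\sqrt N\varepsilon+|\delta|_2).$$
*In particular, these bound the $\mathcal W_2$ distances of the node laws and of the joint laws at all times.*

*(ii) Stationary stability.*
$$\mathcal W_2(X,\bar X)+d_{\rm par}(X,\bar X)\le K(\sqrt N\varepsilon+|\delta|_2).$$

*(iii) Agreement within orbits. Every set $\mathcal I$ of agents satisfies $\mathcal W_2(X_{\mathcal I},\bar X_{\mathcal I})\le K\sqrt{|\mathcal I|}\,\rho$. For $i,j$ in the same orbit, each of*
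$$\mathcal W_2(X_i,X_j),\qquad \mathcal W_2(X_i-X_j,\bar X_i-\bar X_j),\qquad d_{\rm par}(X_i,\bar X_i)$$
*is at most $K\rho$.*

*(iv) Separation across orbits. For $i\in\mathcal O_k$ and $j\in\mathcal O_{k'}$, put $\Delta_{kk'}=d_{\rm par}(\bar X_i,\bar X_j)$. Then $d_{\rm par}(X_i,X_j)\ge\Delta_{kk'}-2K\rho$.*

*If the two collections are only weakly admissible, all statements hold with $K(1+\log N)^6$ in place of $K$.*

For admissible systems with a bounded number of orbits, the constant in (iii) is therefore bounded, however large the network or the weights. The proof is in Appendix A.4, and the corollaries are proved in Appendix A.5.

**Corollary 1 (Separation margin).** *In the admissible case, suppose $q\ge2$ and $4K\rho<\Delta:=\min_{k\ne k'}\Delta_{kk'}$. Then $i$ and $j$ lie in the same orbit if and only if $d_{\rm par}(X_i,X_j)<\Delta/2$.*

The next corollary uses the original defect of Xu et al. (2026).

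**Corollary 2 (Frobenius defect).** *Let $\theta$ and an exactly compatible $\bar\theta$ be admissible quadratic collections on a graph of maximal degree $d\ge1$. Suppose their curvatures and minimizers are bounded by $M_{\rm par}$, and*
$$\|C-\bar C\|_{\rm F}+\max_i\big(\|Q_i-\bar Q_i\|+\|\sigma_i-\bar\sigma_i\|_{\rm F}+|w_i^\star-\bar w_i^\star|\big)\le\varepsilon_{\rm F}.$$
*Then $\mathcal W_2(X,\bar X)\le K'\sqrt N\varepsilon_{\rm F}$, and $\mathcal W_2(X_i,X_j)\le K'\sqrt d\,\varepsilon_{\rm F}$ within orbits. Here $K'$ depends only on $K,\eta,M_{\rm par}$. Both rates are optimal.*

### 3.3 Optimality

**Theorem 2 (Matching lower bounds).** *Let $m=H=\mu=\beta=M=1$. Fix $N_*\ge14$, $q_*\ge7$, $c_*\ge1$ and $\varepsilon\in[0,1]$. Consider admissible pairs as in Theorem 1, with $\delta=0$.*

*(a) Put $\Lambda_*=\min\{q_*,\sqrt{\log N_*},\sqrt{1+c_*}\}$. Over all pairs with $N\le N_*$, $q\le q_*$, $\bar c\le c_*$, and all $i,j$ in a common orbit,*
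$$\tfrac1{130}\min\{1,\Lambda_*\varepsilon\}\le\sup\mathcal W_2(X_i,X_j)\le K\min\{1,\Lambda_*\varepsilon\}.$$

*(b) Some pair with $N\le N_*$, $\bar c\le c_*$ and $q=1$, started from a deterministic vector with $|w(0)|_\infty\le1$, has*
$$\max_i\mathcal W_2(w_i(1),\bar w_i(1))\ge\tfrac1{120}\min\{1,\varepsilon\sqrt{\log N_*},\varepsilon\sqrt{1+c_*}\}.$$

*(c) For every multiple $N$ of $14$, some pair has $\mathcal W_2(X,\bar X)\ge\sqrt N\varepsilon/60$.*

The examples are quadratic, and their perturbations preserve every weighted degree. By (a), within-orbit disagreement tends to zero uniformly over all networks of size at most $N$ if and only if $\varepsilon\sqrt{\log N}\to0$. By (b), $\Lambda_{\rm stat}$ cannot replace $\Lambda_{\rm dyn}$ in Theorem 1(i).

**Proposition 1 (A restriction on $H$ is necessary).** *Let $m=2$, let $H$ be the rotation by $\pi/2$, and let $N=2^n$. There is an exactly compatible reference with $\bar F_i(u)=u$ whose drift semigroup has norm $e^{-t}$, and which has the following property. Moving each minimizer by $\delta_0$ can produce, from $w(0)=0$,*
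$$\max_i\mathcal W_2\big(w_i(\tfrac\pi4),\bar w_i(\tfrac\pi4)\big)\ge\frac{e^{-\pi/4}\sqrt N-1}{1+2\log_2N}\,\delta_0 .$$

Both results are proved in Appendix B.

### 3.4 Expected excess risk

Let $\mathcal R=N^{-1}\sum_i\mathbb E[\ell_i(X_i)-\min\ell_i]$. Let $\mathcal R_{\rm ind}$ be the same quantity without communication, and let $\mathcal R_{\rm one}=\min_uN^{-1}\sum_i[\ell_i(u)-\min\ell_i]$.

**Corollary 3 (Network-independent risk stability).** *In the admissible case of Theorem 1, each of $\mathcal R,\mathcal R_{\rm ind},\mathcal R_{\rm one}$ differs from its reference value by at most $K\eta^{-1}(\varepsilon+|\delta|_2/\sqrt N)$.*

An advantage of the reference over either benchmark thus survives perturbations of a size that depends on the network only through that advantage. The factor $\Lambda_{\rm stat}$ affects the worst agent but not the average risk.

## 4 Development of theory

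### 4.1 Heat kernels under relative errors

**Theorem 3.** *If (2) holds, then for every $t\ge0$,*
$$\|\tilde P_t-\bar P_t\|\le2\varepsilon,\qquad \max_i\sum_j|(\tilde P_t-\bar P_t)_{ij}|\le10\,\varepsilon\sqrt{\min\{\log N,\,1+\bar ct\}} .$$

The walk may take arbitrarily many perturbed steps. Their total effect is controlled by the entropy it produces, which cannot exceed $\log N$. The proof is in Appendix A.1.

### 4.2 Stationary response to orbit-constant inputs

**Theorem 4.** *Assume (2). Let $g\in(\mathbb R^m)^N$ be such that the blocks of $(I+\bar L)^{-1}g$ take at most $q$ distinct values. Then*
$$\big|(I+\tilde L)^{-1}g-(I+\bar L)^{-1}g\big|_\infty\le16\,q\,\varepsilon\,|g|_\infty .$$

The hypothesis holds whenever $\bar C$ is $\Gamma$-invariant and $g$ is constant on orbits. The proof is in Appendix A.2.

### 4.3 Node-wise stability of the nonlinear dynamics

**Theorem 5.** *Let $\theta$ be weakly admissible. Let $y,f$ be processes with continuous paths and $[f]_\infty<\infty$, and let*
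$$\dot v=-(L\otimes H)v-F(y+v)+F(y)+f,\qquad v(0)=0. \tag{4}$$
*Then*
$$[v]_2\le\mu^{-1}[f]_2,\qquad [v]_\infty\le S[f]_\infty,\qquad \limsup_{t\to\infty}\|v(t)\|_{(\infty)}\le S\limsup_{t\to\infty}\|f(t)\|_{(\infty)},$$
*with $S=K(1+\log N)^3$. If $\theta$ is admissible, one may take $S=K$.*

For admissible systems with scalar $H$, this is a maximum principle. In general, the eigenspaces of $H$ diffuse at different speeds and the losses mix them, so an additional averaging argument is needed. The proof is in Appendix A.3.

### 4.4 From the three estimates to the main theorem

We write the reference as a damped heat equation whose input is its own nonlinear drift. Feeding that input to the heat equation with weights $\tilde C$ produces an error $\zeta$, which Theorem 3 controls. At large times the mean input is constant on orbits, so Theorem 4 controls $\mathbb E\zeta$. The Gaussian Poincaré inequality bounds the fluctuations of each block of $\zeta$ by $O(\varepsilon)$, with no network factor. The remaining error solves (4).

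## 5 Conclusion

For smooth strongly convex losses and symmetric positive semidefinite coupling, the worst-case amplification of relative weight errors is of order $\min\{q,\sqrt{\log N},\sqrt{1+\bar c}\}$ at stationarity. Uniformly in time it is of order $\min\{\sqrt{\log N},\sqrt{1+\bar c}\}$. We have not optimized the dependence of $K$ on the conditioning of the losses or on the eigenvalues of $H$. We also do not claim that the extra factor $(1+\log N)^6$ for weakly admissible systems is sharp.

## References

- I. Benjamini. Instability of the Liouville property for quasi-isometric graphs and manifolds of polynomial volume growth. *J. Theoret. Probab.*, 1991.
- I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- Z.-Q. Chen, Z. Qian, Y. Hu, W. Zheng. Stability and approximations of symmetric diffusion semigroups and kernels. *J. Funct. Anal.*, 1998.
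- J. Ding, Y. Peres. Sensitivity of mixing times. arXiv:1304.0244, 2013.
- S. Guha. Random cut forests, games and diffusion over approximately nested anisotropic local geometry. arXiv:2611.19548, 2026.
- Y. Guo. Decay and continuity of the Boltzmann equation in bounded domains. *Arch. Ration. Mech. Anal.*, 2010.
- J. Hermon, Y. Peres. On sensitivity of mixing times and cutoff. *Electron. J. Probab.*, 2018. arXiv:1610.04357.
- T. Kato. Schrödinger operators with singular potentials. *Israel J. Math.*, 1972.
- D. Lacker, L. C. Yeung, F. Zhou. Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation. arXiv:2409.08882, 2024.
- J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 1958.
- C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
- L. M. Pecora, F. Sorrentino, A. M. Hagerstrom, T. E. Murphy, R. Roy. Cluster synchronization and isolated desynchronization in complex networks with symmetries. *Nat. Commun.*, 2014.
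- M. T. Schaub et al. Graph partitions and cluster synchronization in networks of oscillators. *Chaos*, 2016.
- F. Sorrentino, L. Pecora. Approximate cluster synchronization in networks with symmetries and parameter mismatches. *Chaos*, 2016.
- L. Versini, P. Mangold, A. Dieuleveut. Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021, 2026.
- I. Vidav. Spectra of perturbed semigroups with applications to transport theory. *J. Math. Anal. Appl.*, 1970.
- V. Xu, L. Wang, C. Leng, F. He. Data-topology compatibility enables personalization in decentralized learning. arXiv:2610.15126, 2026.

## Appendix A: Proofs

### A.1 Proof of Theorem 3

For $a,b\in\mathbb R^N$, put $p=p(s)=\tilde P_sa$ and $u=u(s)=\bar P_{t-s}b$. Differentiating $\langle p,u\rangle$ in $s$ gives
$$a^\top(\tilde P_t-\bar P_t)b=-\int_0^t\sum_{i<j}(\tilde C_{ij}-\bar C_{ij})(p_i-p_j)(u_i-u_j)\,ds. \tag{5}$$
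If $\varepsilon\le1/2$, then $\bar C_{ij}\le2\tilde C_{ij}$, so
$$|\tilde C_{ij}-\bar C_{ij}|\le\varepsilon\sqrt{2\tilde C_{ij}\bar C_{ij}}\le2\varepsilon\tilde C_{ij}. \tag{6}$$

**Operator norm.** We have $\int_0^tp^\top\tilde Lp\,ds\le|a|^2/2$ and $\int_0^tu^\top\bar Lu\,ds\le|b|^2/2$. For $\varepsilon\le1/2$, Cauchy–Schwarz and (6) bound (5) by $\varepsilon|a||b|/\sqrt2$. For $\varepsilon>1/2$ the claim is immediate, since both kernels lie between $0$ and $I$ in the semidefinite order.

**Row sums.** Put $\lambda=\min\{\log N,1+\bar ct\}\ge\log2$. The left side is at most $2$, so we may assume $\varepsilon\sqrt\lambda\le1/5$. Then $\varepsilon\le1/4$.

Take $a=e_o$ and $|b|_\infty\le1$. Then $p$ is a probability vector and $|u|_\infty\le1$. The two weighted graphs have the same components, so we restrict to the component of $o$. There $p(s)>0$ for $s>0$. Define
$$A=\int_0^t\sum_{i<j}\tilde C_{ij}|p_i-p_j||u_i-u_j|\,ds,$$
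$$J=\int_0^t\sum_{i<j}\tilde C_{ij}\frac{(p_i-p_j)^2}{p_i+p_j}\,ds,\qquad D=\int_0^t\sum_{i<j}\tilde C_{ij}(p_i+p_j)(u_i-u_j)^2\,ds.$$
The absolute value of (5) is at most $2\varepsilon A$, and $A^2\le JD$.

To bound $J$, use $(x-y)(\log x-\log y)\ge2(x-y)^2/(x+y)$ in the identity
$$\frac d{ds}\Big(-\sum_ip_i\log p_i\Big)=\sum_{i<j}\tilde C_{ij}(p_i-p_j)(\log p_i-\log p_j).$$
The entropy starts at $0$ and never exceeds $\log N$, so $J\le\frac12\log N$. Also $(p_i-p_j)^2\le(p_i+p_j)^2$ gives $J\le\frac54\bar ct$. Hence $J\le\frac54\lambda$.

To bound $D$, use $\dot p=-\tilde Lp$ and $\dot u=\bar Lu$ to get
$$\frac d{ds}\sum_ip_iu_i^2=\sum_{i<j}\tilde C_{ij}(p_i+p_j)(u_i-u_j)^2-2\sum_{i<j}(\tilde C_{ij}-\bar C_{ij})(p_iu_i-p_ju_j)(u_i-u_j).$$
The quantity $\sum_ip_iu_i^2$ stays in $[0,1]$, and
$$|p_iu_i-p_ju_j|\le\tfrac12(p_i+p_j)|u_i-u_j|+|p_i-p_j|.$$
Integrating and using (6) gives $D\le1+2\varepsilon D+4\varepsilon A$. Hence $D\le2+8\varepsilon A$.

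It follows that $A^2\le2J+8\varepsilon JA$, so $A\le\sqrt{2J}+8\varepsilon J$. Therefore
$$2\varepsilon A\le\sqrt{10}\,\varepsilon\sqrt\lambda+20\varepsilon^2\lambda\le10\,\varepsilon\sqrt\lambda .$$
Maximizing over $b$ and $o$ finishes the proof. ∎

### A.2 Proof of Theorem 4

Normalize $|g|_\infty=1$. The left side is at most $2$, so we may assume $\varepsilon\le1/(4q)$.

Put $u=(I+\bar L)^{-1}g$ and $V_i=\sum_j\tilde C_{ij}|u_i-u_j|$. Then $|u|_\infty\le1$ and $|\bar Lu|_\infty=|g-u|_\infty\le2$. By (6),
$$|((\tilde L-\bar L)u)_i|\le2\varepsilon V_i,\qquad |(\tilde Lu)_i|\le2+2\varepsilon V_i. \tag{7}$$

Let $a$ be one of the values of $u$, and put $\varphi_i=|u_i-a|$. We claim that
$$\mathbf 1\{u_i=a\}\,V_i\le-(\tilde L\varphi)_i+|(\tilde Lu)_i|. \tag{8}$$
If $u_i=a$, then $-(\tilde L\varphi)_i=V_i$. Otherwise let $e=(u_i-a)/|u_i-a|$. Convexity gives $\varphi_j-\varphi_i\ge\langle e,u_j-u_i\rangle$, so $-(\tilde L\varphi)_i\ge-|(\tilde Lu)_i|$. This proves (8).

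Fix $o$, and let $p=(I+\tilde L)^{-1}e_o$, a probability vector. Since $\tilde Lp=e_o-p$,
$$-\langle p,\tilde L\varphi\rangle=\langle p,\varphi\rangle-\varphi_o\le2 .$$
Average (8) against $p$ and sum over the at most $q$ values $a$. With (7), this gives $\langle p,V\rangle\le q(4+2\varepsilon\langle p,V\rangle)$. Hence $\langle p,V\rangle\le8q$.

Finally, $(I+\tilde L)^{-1}g-u=-(I+\tilde L)^{-1}(\tilde L-\bar L)u$. By (7), its block at $o$ has norm at most $2\varepsilon\langle p,V\rangle\le16q\varepsilon$. ∎

### A.3 Proof of Theorem 5

Write $H=\sum_{\alpha=1}^{n_H}h_\alpha\Pi_\alpha$, with distinct eigenvalues $h_\alpha\ge0$ and orthogonal projections $\Pi_\alpha$.

**Lemma 1.** *Let $0<\kappa\le1$. Let the random maps $G_i(t,\cdot)$ be $\kappa$-monotone, $b$-Lipschitz and continuous in $t$, with $G_i(t,0)=0$. Suppose $f$ has continuous paths and*
$$\dot v_i=-((L\otimes H)v)_i-G_i(t,v_i)+f_i,\qquad v(0)=0.$$
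*Then $[v]_\infty\le K_0\kappa^{-3}[f]_\infty$, where $K_0$ depends only on $b$ and $\{h_\alpha\}$.*

*Proof.* Normalize $[f]_\infty=1$. Pathwise, $\frac d{dt}|v|^2\le-\kappa|v|^2+|f|^2/\kappa$, so $v$ and $\dot v$ are bounded in $L^2$. We may therefore differentiate second moments for almost every $t$. Define vectors in $\mathbb R^N$ by
$$a_i^\alpha(t)=\mathbb E|\Pi_\alpha v_i(t)|^2,\qquad a=\sum_\alpha a^\alpha .$$
We repeatedly use $2\langle x,x'-x\rangle\le|x'|^2-|x|^2$ for the coupling term.

*An averaged bound.* Monotonicity and Young's inequality give
$$\dot a\le-L\sum_\alpha h_\alpha a^\alpha-\kappa a+\kappa^{-1}\mathbf 1. \tag{9}$$
If $n_H=1$, positivity of $P_t$ yields $a\le\kappa^{-2}\mathbf 1$, and the lemma follows.

Otherwise put $\lambda=\kappa/(2\|H\|)$ and $U=(\lambda I+L)^{-1}=\int_0^\infty e^{-\lambda r}P_r\,dr$. This matrix is entrywise nonnegative, with $U\mathbf 1=\lambda^{-1}\mathbf 1$ and $-UL=\lambda U-I$. Applying it to (9) gives $U\dot a\le-\frac\kappa2Ua+(\kappa\lambda)^{-1}\mathbf 1$. Hence
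$$Ua(t)\le4\|H\|\kappa^{-3}\mathbf 1\quad\text{for all }t. \tag{10}$$

*A bound for each eigenspace.* Comparing $G_i(t,v_i)$ with $G_i(t,\Pi_\alpha v_i)$ gives
$$\langle\Pi_\alpha v_i,G_i(t,v_i)\rangle\ge\kappa|\Pi_\alpha v_i|^2-b|\Pi_\alpha v_i|\,|v_i-\Pi_\alpha v_i|.$$
By Young's inequality,
$$\dot a^\alpha\le-h_\alpha La^\alpha-\kappa a^\alpha+\frac2\kappa\Big(\mathbf 1+b^2\sum_{\gamma\ne\alpha}a^\gamma\Big).$$
Since $P_t$ preserves positivity,
$$a^\alpha(T)\le\frac2{\kappa^2}\mathbf 1+\frac{2b^2}\kappa\sum_{\gamma\ne\alpha}\int_0^Te^{-\kappa s}P_{h_\alpha s}\,a^\gamma(T-s)\,ds. \tag{11}$$

*Iteration.* Substitute (11) into itself once, and bound the innermost sum by $a$. This gives
$$a^\alpha(T)\le\Big(\frac2{\kappa^2}+\frac{4b^2n_H}{\kappa^4}\Big)\mathbf 1+\frac{4b^4}{\kappa^2}\sum_{\gamma\ne\alpha}Z_{\alpha\gamma},$$
where
$$Z_{\alpha\gamma}=\iint_{s,s'\ge0,\ s+s'\le T}e^{-\kappa(s+s')}P_{h_\alpha s+h_\gamma s'}\,a(T-s-s')\,ds\,ds' .$$
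Change variables to $\tau=s+s'$ and $r=h_\alpha s+h_\gamma s'\in[0,\|H\|\tau]$. The Jacobian is $|h_\alpha-h_\gamma|>0$. On this range $1\le e^{\kappa\tau/2}e^{-\lambda r}$, so (10) gives
$$Z_{\alpha\gamma}\le\frac1{|h_\alpha-h_\gamma|}\int_0^Te^{-\kappa\tau/2}\,Ua(T-\tau)\,d\tau\le\frac{8\|H\|}{|h_\alpha-h_\gamma|\,\kappa^4}\mathbf 1 .$$
Summing over $\alpha$ gives $a(T)\le K_0^2\kappa^{-6}\mathbf 1$. ∎

*Proof of Theorem 5.* Monotonicity of $F+L\otimes H$ gives $\frac d{dt}|v|^2\le-\mu|v|^2+|f|^2/\mu$, which proves the first bound.

Let $v^{t_0}$ solve the same equation on $[t_0,\infty)$, with $v^{t_0}(t_0)=0$. The same monotonicity gives
$$|v(t)-v^{t_0}(t)|\le e^{-\mu(t-t_0)}|v(t_0)|. \tag{12}$$

In the admissible case, the second bound is Lemma 1 with $G_i(t,z)=F_i(y_i(t)+z)-F_i(y_i(t))$ and $\kappa=\min\{\mu,1\}$.

In the weakly admissible case, fix $T$. Put $\tau=1+\mu^{-1}\log N$ and $t_0=\max\{0,T-\tau\}$. By (12) and the first bound,
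$$\|v(T)-v^{t_0}(T)\|_{(2)}\le e^{-\mu\tau}\sqrt N\mu^{-1}[f]_\infty\le\mu^{-1}[f]_\infty ,$$
the left side being zero when $t_0=0$. Let $e(t)=e^{-(t-t_0)/\tau}$. From time $t_0$, the process $e(t)v^{t_0}(t)$ satisfies the equation of Lemma 1 with forcing $e(t)f(t)$ and
$$G_i(t,z)=z/\tau+e(t)\big[F_i(y_i(t)+z/e(t))-F_i(y_i(t))\big].$$
This map is $\tau^{-1}$-monotone and $(1+\beta)$-Lipschitz. Since $e(T)\ge e^{-1}$, we obtain $\|v^{t_0}(T)\|_{(\infty)}\le K\tau^3[f]_\infty$. This proves the second bound.

Finally, apply the second bound to $v^{t_0}$ for an arbitrary $t_0$. With (12), it gives
$$\limsup_{t\to\infty}\|v(t)\|_{(\infty)}\le S\sup_{t\ge t_0}\|f(t)\|_{(\infty)}.$$
Let $t_0\to\infty$. ∎

### A.4 Proof of Theorem 1

Let $S\ge1$ be as in Theorem 5. We prove all bounds with constant $KS^2$, which covers both the admissible and the weakly admissible case. Write
$$E_t=e^{-t(I+L\otimes H)}=e^{-t}\sum_\alpha P_{h_\alpha t}\otimes\Pi_\alpha ,$$
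and define $\bar E_t,\tilde E_t$ in the same way.

**Step 1: Linear estimates.** Let $A_t=e^{-t}\sum_\alpha A^\alpha_t\otimes\Pi_\alpha$ be deterministic, let $\Sigma'=\operatorname{blkdiag}(\sigma_i')$, and put
$$Z(t)=A_tz+\int_0^tA_{t-s}\big(g(s)\,ds+\Sigma'dB(s)\big).$$
If the absolute row sums of every $A_t^\alpha$ are at most $r\sqrt{1+t}$, then
$$[Z]_\infty\le Kr\big(\|z\|_{(\infty)}+[g]_\infty+\max_i\|\sigma'_i\|_{\rm F}\big). \tag{13}$$
Indeed, Minkowski's inequality handles $z$ and $g$. By Itô's isometry, block $i$ of the stochastic integral has second moment
$$\sum_\alpha\int_0^te^{-2s}\sum_j(A_s^\alpha)_{ij}^2\|\Pi_\alpha\sigma_j'\|_{\rm F}^2\,ds,$$
and the $\ell^2$ norm of a row is at most its $\ell^1$ norm. In the same way, if $\|A_t^\alpha\|\le r$ for all $\alpha$ and $t$, then
$$[Z]_2\le r\big(\|z\|_{(2)}+[g]_2+\|\Sigma'\|_{\rm F}\big). \tag{14}$$

**Step 2: Moments.** Let $y^0(t)=E_tw(0)+\int_0^tE_{t-s}\Sigma\,dB(s)$. By (13), $[y^0]_\infty\le KR$. The difference $w-y^0$ solves (4) with $y=y^0$ and $f=y^0-F(y^0)$. Theorem 5, applied to each of the two systems, gives
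$$[w]_\infty+[\bar w]_\infty\le KSR. \tag{15}$$

**Step 3: Part (i).** Put $g=\bar w-\bar F(\bar w)$. Then $[g]_\infty\le KSR$, and
$$\bar w(t)=\bar E_tw(0)+\int_0^t\bar E_{t-s}\big(g(s)\,ds+\bar\Sigma\,dB(s)\big).$$
Define the intermediate process
$$y(t)=\tilde E_tw(0)+\int_0^t\tilde E_{t-s}\big(g(s)\,ds+\Sigma\,dB(s)\big).$$
Then $y-\bar w=\zeta+\chi$, where
$$\zeta(t)=(\tilde E_t-\bar E_t)w(0)+\int_0^t(\tilde E_{t-s}-\bar E_{t-s})\big(g(s)\,ds+\bar\Sigma\,dB(s)\big),$$
$$\chi(t)=\int_0^t\tilde E_{t-s}(\Sigma-\bar\Sigma)\,dB(s).$$
By Theorem 3, $\tilde P_{h_\alpha t}-\bar P_{h_\alpha t}$ has norm at most $2\varepsilon$ and absolute row sums at most $K\varepsilon\Lambda_{\rm dyn}\sqrt{1+t}$. Hence (13) and (14) give $[y]_\infty\le KSR$ and, for $p\in\{2,\infty\}$,
$$[\chi]_p\le K|\delta|_p,\qquad [\zeta]_\infty\le KSR\,\Lambda_{\rm dyn}\varepsilon,\qquad [\zeta]_2\le KSR\sqrt N\varepsilon. \tag{16}$$

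Since $dy=[g-y-(\tilde L\otimes H)y]\,dt+\Sigma\,dB$, the noise cancels in $v=w-y$. This difference solves (4) with
$$f=(y-\bar w)-\big(F(y)-F(\bar w)\big)-\big(F(\bar w)-\bar F(\bar w)\big)-\big((L-\tilde L)\otimes H\big)y .$$
By (3) and the moment bounds on $\bar w$ and $y$, block $i$ of each of the last two terms has $L^2$ norm at most $KSR\,\delta_i$. Thus
$$\|f(t)\|_{(p)}\le(1+\beta)\|\zeta(t)\|_{(p)}+KSR|\delta|_p. \tag{17}$$
Now $w-\bar w=v+\zeta+\chi$, so Theorem 5 with (16) and (17) proves (i).

**Step 4: Fluctuations of $\zeta$.** From now on take $w(0)=0$, so that $R=1$.

We use the Gaussian Poincaré inequality in the following form. Let $\Phi$ be a real functional of continuous paths on $[0,T]$ that is Lipschitz for the supremum norm. Suppose that adding any absolutely continuous path $\psi$ with $\psi(0)=0$ changes $\Phi$ by at most $r\|\dot\psi\|_{L^2}$. Then $\operatorname{Var}\Phi(B)\le r^2$. This follows by applying the finite-dimensional inequality (Boucheron et al., 2013, Theorem 3.20) to polygonal approximations of $B$.

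The noise is additive and the drift is Lipschitz, so $\bar w(T)$ and $\zeta(T)$ are Lipschitz functionals of the path $B$. For the Wiener integral in $\zeta$, this is seen by integrating by parts. Let $\xi$ be the change of $\bar w$ when $\psi$ is added to $B$. Monotonicity gives
$$\frac d{dt}|\xi|^2\le-\mu|\xi|^2+\mu^{-1}\|\bar\Sigma\|^2|\dot\psi|^2,$$
and hence
$$|\xi(T)|^2+\mu\int_0^T|\xi|^2dt\le\mu^{-1}\|\bar\Sigma\|^2\|\dot\psi\|_{L^2}^2. \tag{18}$$
Since $\|\tilde E_s-\bar E_s\|\le2\varepsilon e^{-s}$, the change of $\zeta(T)$ is at most
$$2\varepsilon\int_0^Te^{-(T-s)}\big((1+\beta)|\xi(s)|+\|\bar\Sigma\||\dot\psi(s)|\big)ds\le K\varepsilon\|\bar\Sigma\|\|\dot\psi\|_{L^2}.$$
Apply the Poincaré inequality to the $m$ coordinates of $\zeta_i(T)$, and use $m\|\bar\Sigma\|^2\le M^2$. This gives
$$\|\zeta(T)-\mathbb E\zeta(T)\|_{(\infty)}\le K\varepsilon. \tag{19}$$

Inequality (18) also bounds the variance of each unit linear functional of $\bar w(T)$ by $M^2/\mu$. The same argument applies to $w(T)$. Letting $T\to\infty$,
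$$\|\operatorname{Cov}X\|\le M^2/\mu,\qquad\|\operatorname{Cov}\bar X\|\le M^2/\mu. \tag{20}$$

**Step 5: Mean of $\zeta$.** As $t\to\infty$, $\mathbb Eg(t)$ converges to $g_\infty=\mathbb E[\bar X-\bar F(\bar X)]$. This vector is constant on orbits, and $|g_\infty|_\infty\le KS$. By dominated convergence,
$$\mathbb E\zeta(T)=\int_0^T(\tilde E_s-\bar E_s)\,\mathbb Eg(T-s)\,ds\longrightarrow\sum_\alpha\Big(\big[(I+h_\alpha\tilde L)^{-1}-(I+h_\alpha\bar L)^{-1}\big]\otimes\Pi_\alpha\Big)g_\infty .$$
Apply Theorem 4 to the weights $h_\alpha\bar C$ and $h_\alpha\tilde C$, and to the orbit-constant vector $(I\otimes\Pi_\alpha)g_\infty$. Every block of the limit then has norm at most $KSq\varepsilon$. Together with (19),
$$\limsup_{T\to\infty}\|\zeta(T)\|_{(\infty)}\le KSq\varepsilon .$$
By (17) and the last bound of Theorem 5,
$$\limsup_{t\to\infty}\|w(t)-\bar w(t)\|_{(\infty)}\le KS^2(q\varepsilon+|\delta|_\infty).$$
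Combining this with part (i) and (15) yields
$$\limsup_{t\to\infty}\|w(t)-\bar w(t)\|_{(\infty)}\le KS^2\rho. \tag{21}$$

**Step 6: Parts (ii)–(iv).** Both processes converge in $\mathcal W_2$ to their stationary laws. Hence part (i) bounds $\mathcal W_2(X,\bar X)$. Likewise, (21) bounds $\mathcal W_2(X_{\mathcal I},\bar X_{\mathcal I})$ and the distance between the difference laws. Within an orbit, $\bar X_i$ and $\bar X_j$ have the same law, so the triangle inequality bounds $\mathcal W_2(X_i,X_j)$.

For any $Y,Y'$, the means differ by at most $\mathcal W_2(Y,Y')$. So do the standard deviations in each unit direction. Therefore
$$d_{\rm par}(Y,Y')\le\big(1+\|\operatorname{Cov}Y\|^{1/2}+\|\operatorname{Cov}Y'\|^{1/2}\big)\mathcal W_2(Y,Y').$$
With (20), this gives the $d_{\rm par}$ bounds in (ii) and (iii). Part (iv) follows from the triangle inequality for $d_{\rm par}$. ∎

### A.5 Proofs of the corollaries

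**Corollary 1.** By parts (iii) and (iv), distances within orbits are at most $2K\rho<\Delta/2$. Distances across orbits are at least $\Delta-2K\rho>\Delta/2$. ∎

**Corollary 2.** Take $\tilde C=\bar C$ and $\varepsilon=0$. Let $r_i$ be the Euclidean norm of row $i$ of $C-\bar C$. Then (3) holds with
$$\delta_i=\sqrt d\,r_i+(1+\eta+\eta M_{\rm par})\varepsilon_{\rm F}.$$
Since $\sum_ir_i^2\le\varepsilon_{\rm F}^2$ and $d\le N$, Theorem 1 gives both bounds.

For optimality of $\sqrt N$, take $C=\bar C=0$ and move every minimizer by $\varepsilon_{\rm F}$.

For optimality of $\sqrt d$, take $m=H=1$ and the complete bipartite graph with $d\ge2$ agents on each side. Let $\bar C=0$, with $F_i(u)=u$ on the first side and $F_i(u)=u-1$ on the second. Give weight $b=\varepsilon_{\rm F}/\sqrt{2d}$ to the edges at one agent $o$ of the first side. Solving the stationary mean equations gives
$$\mathbb EX_o=\frac{db}{1+(d+1)b}\ge\tfrac13\min\{1,\varepsilon_{\rm F}\sqrt{d/2}\},$$
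whereas the other agents of its orbit have mean $0$. ∎

**Corollary 3.** Normalize $\ell_i(0)=\bar\ell_i(0)=0$. Integrating gradients gives
$$\eta|\ell_i(u)-\bar\ell_i(u)|\le\delta_i(1+|u|)^2,\qquad \eta|\bar\ell_i(u)-\bar\ell_i(u')|\le(M+\beta|u|+\beta|u'|)|u-u'| .$$
The minimizers of the individual losses and of their averages have norm at most $M/\mu$. The first inequality, with $N^{-1}\sum_i\delta_i\le|\delta|_2/\sqrt N$, therefore controls both $N^{-1}\sum_i\min\ell_i$ and $\mathcal R_{\rm one}$.

For $\mathcal R$, couple $X$ and $\bar X$ optimally. Apply both inequalities, Cauchy–Schwarz, (15) and Theorem 1(ii). The special case $C=\bar C=0$ covers $\mathcal R_{\rm ind}$. ∎

## Appendix B: Case study: hypercube systems

### B.1 The reference and its perturbation

Fix an integer $k\ge1$, and put
$$n=k^2,\qquad q=6k+1,\qquad \phi=2\pi/q .$$
The agents are the pairs $(x,a)\in\{0,1\}^n\times\mathbb Z_q$. For each coordinate $l$ with $x_l=0$ and each $s=\pm1$, join $(x,a)$ to $(x+e_l,a+s)$. This edge has reference weight $1/2$ and perturbed weight $(1+s\varepsilon)/2$. Every weighted degree equals $n$ in both systems.

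In both systems, set $\sigma_i=1$ and
$$F_{(x,a)}(u)=u-r_{(x,a)},\qquad r_{(x,a)}=\sin(\phi a).$$
The reference graph is a connected Cayley graph of $\mathbb Z_2^n\times\mathbb Z_q$. The reference is exactly compatible with $\Gamma=\mathbb Z_2^n$, whose $q$ orbits are the level sets of $a$. The perturbation is $(\varepsilon,0)$-compatible with it.

### B.2 The perturbed heat flow

Put $\omega=\cos\phi+\mathrm i\varepsilon\sin\phi$. On functions of the form $e^{\mathrm i\phi a}\Phi(x)$, the operator $-L$ acts on $\Phi$ as the Kronecker sum of $n$ copies of
$$\begin{pmatrix}-1&\omega\\ \overline\omega&-1\end{pmatrix}.$$
The agents $o=(\mathbf 0,0)$ and $o'=(\mathbf 1,0)$ lie in the same orbit. Exponentiating gives
$$(P_tr)_o=-(P_tr)_{o'}=\operatorname{Im}z(t)^n,\qquad z(t)=e^{-t}\Big(\cosh(|\omega|t)+\frac\omega{|\omega|}\sinh(|\omega|t)\Big).$$
For the reference, $z$ is real and both values vanish.

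Assume $k\varepsilon\le1$. Since $\phi\le\pi/(3k)$, we have $0\le\arg\omega\le\varepsilon\tan\phi\le2\varepsilon\phi$. Since $\sinh\le\cosh$, we have $0\le\arg z\le\frac12\arg\omega$. Thus $0\le n\arg z\le\pi/3$, and
$$\operatorname{Im}z^n\ge\frac2\pi\,n|z|^n\arg z\ge\frac2\pi\,n|z|^{n-1}\operatorname{Im}z .$$
Next, $\sin\phi\ge2\phi/\pi\ge4/(7k)$ gives
$$\operatorname{Im}z\ge\varepsilon te^{-t}\sin\phi\ge\frac{4\varepsilon}{7k}te^{-t}.$$
Also, $|\omega|\ge\cos\phi$ gives $|z|\ge\operatorname{Re}z\ge e^{-t(1-\cos\phi)}$, and $n(1-\cos\phi)\le\pi^2/18<0.55$. Since $8/(7\pi)>0.36$, we conclude that
$$(P_tr)_o\ge0.36\,k\varepsilon\,te^{-1.55t}\quad\text{for all }t\ge0. \tag{22}$$

### B.3 Proof of Theorem 2

If $k\varepsilon>1$, we use the construction with $1/k$ in place of $\varepsilon$. It is still $(\varepsilon,0)$-compatible.

**Part (a).** The upper bound is Theorem 1(iii). For the lower bound, the stationary mean is $(I+L)^{-1}r=\int_0^\infty e^{-t}P_tr\,dt$. By (22),
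$$\mathbb EX_o=-\mathbb EX_{o'}\ge\frac{0.36}{2.55^2}\min\{1,k\varepsilon\}\ge\frac1{20}\min\{1,k\varepsilon\}. \tag{23}$$
Hence $\mathcal W_2(X_o,X_{o'})\ge\frac1{10}\min\{1,k\varepsilon\}$.

Choose the largest $k$ with
$$(6k+1)2^{k^2}\le N_*,\qquad k^2\le c_*,\qquad 6k+1\le q_* .$$
The value $k=1$ is feasible. Since $k+1$ is not, at least one of
$$\log N_*\le6k^2,\qquad 1+c_*\le5k^2,\qquad q_*\le13k$$
holds. Thus $\Lambda_*\le13k$, which proves (a).

**Part (b).** Keep the weights, set $F_i(u)=u$ for all agents, and start from $w(0)=r$. The whole translation group now preserves the reference, so there is one orbit. We have $\mathbb E\bar w_o(1)=0$, whereas (22) gives
$$\mathbb Ew_o(1)=e^{-1}(P_1r)_o\ge\tfrac1{40}\min\{1,k\varepsilon\}.$$
Choose $k$ maximal under the first two constraints above. Then $\min\{\sqrt{\log N_*},\sqrt{1+c_*}\}\le3k$, which proves (b).

**Part (c).** Take $N/14$ disjoint copies of the system with $k=1$. By (23), two agents in each copy have their means displaced by at least $\varepsilon/20$. Hence
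$$\mathcal W_2(X,\bar X)\ge\sqrt{N/7}\,\varepsilon/20\ge\sqrt N\varepsilon/60 .$$
∎

### B.4 Proof of Proposition 1

Identify $\mathbb R^2$ with $\mathbb C$, so that $H$ is multiplication by $\mathrm i$. Use the hypercube $\{0,1\}^n$ with unit weights and no noise. The reference solution is zero, and the semigroup $e^{-t}e^{-\mathrm itL}$ has norm $e^{-t}$.

With minimizers $r_x$, the perturbed solution satisfies
$$\dot w=-(I+\mathrm iL)w+r,\qquad\text{so}\qquad \dot w(t)=e^{-t}e^{-\mathrm itL}r .$$
Moreover,
$$e^{-\mathrm itL}=e^{-\mathrm int}\begin{pmatrix}\cos t&\mathrm i\sin t\\ \mathrm i\sin t&\cos t\end{pmatrix}^{\otimes n}.$$
At $t=\pi/4$, every entry of this matrix has modulus $N^{-1/2}$. Choose $|r_x|=\delta_0$, with phases cancelling those of row $\mathbf 0$. Then
$$|\dot w_{\mathbf 0}(\pi/4)|=e^{-\pi/4}\sqrt N\,\delta_0 .$$
The differential equation also gives $|\dot w_{\mathbf 0}|\le(1+2n)|w|_\infty+\delta_0$. Combining the two relations proves the claim. ∎
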